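# Where does Self-Prediction converge? Sharp Guarantees with and without TD Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the two-timescale dynamics of linear latent self-prediction, both alone and as an auxiliary task for TD learning. Voelcker et al. (2024) state that, for a real diagonalizable transition matrix with positive eigenvalues, all invariant subspaces except the top-$k$ one are unstable. We replace this local statement by a global one. Suppose an eigenbasis has condition number $\chi$ and a positive multiple of the matrix is at distance less than $2\chi/(1+\chi^2)$ from the identity. Then the features converge to a top-$k$ subspace from almost every orthonormal initialization. The constant is optimal for every $\chi>1$, and above it the earlier statement is false.

For the joint loss, the same work shows that a critical point with zero value error exists when the reward has low rank. We prove that random initialization reaches value error $O(1/\beta)$ exponentially fast, where $\beta$ is the weight of the TD loss. This holds for every reward and every irreducible chain sampled on-policy. For symmetric chains with simple positive spectrum, we determine the rewards for which zero error can be reached with positive probability, and show that the order $1/\beta$ cannot be improved.

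## 1 Introduction

Many reinforcement learning (RL) agents train their encoder to predict its own output at the next state (Schwarzer et al., 2021). Tang et al. (2023) proposed a linear model of this procedure and found an increasing trace objective when the transition matrix is symmetric. Few transition matrices are symmetric, however, and the encoder is usually trained with a TD loss at the same time.

Voelcker et al. (2024) address both issues. Their two central statements, Propositions 1 and 5 of that paper, are the following.

- **(V1)** If the transition matrix is real diagonalizable with positive eigenvalues, its invariant subspaces are stationary for self-prediction, and those not spanned by the top $k$ eigenvectors are unstable.
- **(V5)** If the transition matrix is real diagonalizable and the reward is a combination of at most $k$ eigenvectors, the joint loss has a critical point with zero value error.

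Neither statement says where a trajectory goes. The first leaves room for cycles and for attracting critical points that are not invariant subspaces. The stability of the critical point in the second is left open. We therefore ask two questions. *(a) When does self-prediction converge to the top-$k$ subspace without symmetry? (b) What value error does joint training reach?*

In Section 3, we compute the Jacobian spectrum at an invariant subspace for an arbitrary transition matrix, with or without the TD loss.

In Section 4, we answer (a) with a global convergence theorem (Theorem 1). It needs a quantitative hypothesis that is absent from (V1). We show that (V1) itself fails as soon as the constant in this hypothesis is enlarged. We also identify exactly which sets of eigenvalue indices are unstable without it.

In Section 5, we answer (b). Theorem 2 bounds the value error at all times, with no diagonalizability, reversibility or low-rank assumption. Theorem 3 shows that its dependence on the TD weight is tight, and that the critical point in (V5) can be a saddle for every TD weight.

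Related work is discussed in Appendix A. All proofs are in Appendices B and C.

## 2 Background

**Policy evaluation.** A fixed policy on $n$ states induces a stochastic matrix $P$ and a reward vector $r\neq0$. For $\gamma\in[0,1)$, put $L=I-\gamma P$. The value function is $V=L^{-1}r$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm.

### 2.1 The linear model of training dynamics

The model consists of an encoder $\Phi\in\mathbb R^{n\times k}$ with $1\le k<n$, a latent model $F\in\mathbb R^{k\times k}$ and value weights $w\in\mathbb R^k$. With one-hot states sampled uniformly, the losses are, up to a common factor,
$$
\mathcal L_{\rm lat}=\tfrac12\big\|\Phi F-[P\Phi]_{\rm sg}\big\|_{\mathrm F}^2,\qquad
\mathcal L_{\rm td}=\tfrac12\big|\Phi w-[r+\gamma P\Phi w]_{\rm sg}\big|^2 .
$$
Here $[\cdot]_{\rm sg}$ is a stop-gradient. We train on $\mathcal L_{\rm lat}+\beta\mathcal L_{\rm td}$ with $\beta\ge0$. Statement (V1) concerns $\beta=0$, and (V5) concerns $\beta=1$. The next assumption is in force throughout.

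**Assumption 1.** The heads $F$ and $w$ are at their fixed points for the current encoder. The initial encoder lies in $\mathrm{St}=\{\Phi:\Phi^\top\Phi=I\}$.

The heads and their residuals are then
$$
F=\Phi^\top P\Phi,\qquad w=(\Phi^\top L\Phi)^{-1}\Phi^\top r,\qquad E=P\Phi-\Phi F,\qquad \delta=r-L\Phi w,
$$
and the encoder follows
$$
\dot\Phi=EF^\top+\beta\,\delta w^\top. \tag{1}
$$
For $\beta=0$ the second term is simply absent. Since $\Phi^\top E=0$ and $\Phi^\top\delta=0$, the flow stays in $\mathrm{St}$. "Almost every" and "random" refer to the uniform distribution on $\mathrm{St}$.

The flow commutes with $\Phi\mapsto\Phi O$ for orthogonal $O$. It therefore induces a flow on the subspace $S=\operatorname{span}\Phi$, whose orthogonal projector is $\Pi=\Phi\Phi^\top$. A stationary subspace is *unstable* if the Jacobian of this induced flow has an eigenvalue with positive real part. It is *exponentially stable* if all real parts are negative, in which case it attracts a nonempty open set of initializations.

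## 3 Formalizing stability and non-normality

### 3.1 Stability of invariant subspaces

Let $S=\operatorname{span}\Phi$ be invariant under $P$. We call the eigenvalues of $F$ *retained*, and the other $n-k$ eigenvalues of $P$, counted with multiplicity, *omitted*. When the spectrum is real, $S$ is a *top-$k$ subspace* if no omitted eigenvalue exceeds a retained one.

**Proposition 1 (Spectrum of the Jacobian).** Let $P$ be any stochastic matrix and let $S=\operatorname{span}\Phi$ be invariant. If $\beta>0$, assume also that $r\in S$. Then $S$ is stationary for (1). The eigenvalues of the Jacobian at $S$ are those of the matrices $-M_\mu$, where
$$
M_\mu=(F-\mu I)F^\top+\beta(1-\gamma\mu)\,ww^\top
$$
and $\mu\in\mathbb C$ ranges over the omitted eigenvalues.

This decides the linear stability of every critical point in (V1) and (V5). Because $F$ and $F^\top$ both appear, stability depends on the angles between the eigenvectors as well as on the eigenvalues.

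### 3.2 Non-normal transition matrices

We use two numbers to control the effect of these angles.

**Definition 1 (Type of a transition matrix).** Let $\chi\ge1$ and $s\ge0$. A stochastic matrix $P$ has *type $(\chi,s)$* if

- $P=T\operatorname{diag}(\lambda_1,\dots,\lambda_n)T^{-1}$ with $T$ real, $\lambda_1\ge\dots\ge\lambda_n$ and $\|T\|\|T^{-1}\|\le\chi$;
- $\|I-cP\|\le s$ for some $c>0$.

Every real diagonalizable $P$ has a type. If $s<1$, its eigenvalues are positive.

## 4 Self-prediction as a stand-alone loss

Throughout this section, $\beta=0$.

### 4.1 Case 1: Below the threshold

**Theorem 1 (Global convergence without symmetry).** Let $P$ have type $(\chi,s)$, and suppose that
$$
\eta:=\frac{2\chi}{1+\chi^2}-s>0 .
$$
Then the following hold for every $k$.

1. Every trajectory converges, and its limit spans an invariant subspace. In particular, there are no other critical points.
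2. Every invariant subspace that is not a top-$k$ subspace is unstable. For almost every initialization, the limit spans a top-$k$ subspace.
3. If $\lambda_k>\lambda_{k+1}$, the top-$k$ subspace is exponentially stable. With $\Pi_*$ its projector, almost every trajectory satisfies
$$
\limsup_{t\to\infty}\frac1t\log\|\Pi_t-\Pi_*\|\le-\frac\eta2(\lambda_k-\lambda_{k+1}).
$$

For $\chi=1$, the hypothesis says exactly that $P$ is symmetric positive definite. For $\chi>1$, it admits non-symmetric matrices, with no condition on $n$, $k$ or the eigenvalue gaps.

For example, let $P=(1-\varepsilon)I+\varepsilon Q$, where $Q$ is any real diagonalizable stochastic matrix. The theorem applies for all sufficiently small $\varepsilon>0$. If $Q$ is reversible with stationary distribution $\nu>0$, put $q=\max\nu/\min\nu$. Then $P$ has type $\big(\sqrt q,\ \varepsilon\sqrt q/(1-\varepsilon)\big)$, so it suffices that
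$$
\varepsilon<\frac{2}{q+3}.
$$

The proof uses the Rayleigh quotient in the inner product that makes the eigenvectors orthonormal. The flow need not be the gradient flow of this function, but below the threshold the function still increases along it.

### 4.2 Case 2: Above the threshold

**Proposition 2 (Optimality of the threshold).** Let $\chi>1$, $s>2\chi/(1+\chi^2)$ and $k\ge3$. There is a doubly stochastic matrix of type $(\chi,s)$, with positive entries and distinct positive eigenvalues, that has an exponentially stable $k$-dimensional invariant subspace retaining its two *smallest* eigenvalues.

Thus (V1) is false as stated. Its proof takes the columns of $\Phi$ to be eigenvectors, which makes $F$ diagonal. The dynamics do not commute with non-orthogonal changes of basis, so the conclusion does not transfer to other bases of the same subspace.

We can say exactly how much of (V1) holds under its original hypotheses. Call a $k$-element set $J\subset\{1,\dots,n\}$ *even* if $\#\{i\in J:i>j\}$ is even for every $j\notin J$.

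**Proposition 3 (Which eigenspaces can be stable).** Consider stochastic matrices with eigenvalues $\lambda_1>\dots>\lambda_n>0$, and the span of the eigenvectors indexed by $J$.

1. If $J$ is not even, this span is unstable for every such matrix.
2. If $J$ is even, this span is exponentially stable for some such matrix, which can be taken doubly stochastic.

In particular, $n=3$ and $J=\{2,3\}$ already give a counterexample to (V1).

> **Insight 1 (Eigenvalues alone do not decide the outcome).** Self-prediction finds the leading eigenvectors when one step of the chain is small relative to the conditioning of its eigenbasis. Otherwise it can settle on the least persistent features.

## 5 The effect of joint training on the value error

### 5.1 Case 1: Arbitrary chains, rewards and observation functions

Here we allow a more general model. States are sampled in proportion to the diagonal entries of a positive diagonal matrix $\Xi$. As in Voelcker et al. (2024), they are observed through an invertible matrix $\mathcal O$, so the value estimate is $\mathcal O\Phi w$. Put
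$$
\Sigma=\mathcal O^\top\Xi\mathcal O,\qquad \Sigma_1=\mathcal O^\top\Xi P\mathcal O,\qquad L=\Sigma-\gamma\Sigma_1,\qquad \bar r=\mathcal O^\top\Xi r .
$$
The flow is again (1), now with
$$
F=(\Phi^\top\Sigma\Phi)^{-1}\Phi^\top\Sigma_1\Phi,\quad E=\Sigma_1\Phi-\Sigma\Phi F,\quad w=(\Phi^\top L\Phi)^{-1}\Phi^\top\bar r,\quad\delta=\bar r-L\Phi w .
$$
It still preserves $\mathrm{St}$, and $\Xi=\mathcal O=I$ recovers Section 2. The relative value error is
$$
\operatorname{err}(\Phi)=\frac{|\Xi^{1/2}(V-\mathcal O\Phi w)|}{|\Xi^{1/2}V|}.
$$

**Assumption 2.** There is a $\kappa\ge1$ such that $x^\top Lx\ge|x|^2/\kappa$ for all $x$, and $\|\Sigma\|,\|\Sigma^{-1}\|,\|\Sigma_1\|,\|L\|\le\kappa$.

Such a $\kappa$ exists whenever $L+L^\top\succ0$. This covers every irreducible chain sampled from its stationary distribution (Tsitsiklis and Van Roy, 1997), with any $\mathcal O$. For doubly stochastic $P$ and $\Xi=\mathcal O=I$, one may take $\kappa=2/(1-\gamma)$.

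The assumption is also necessary for $w$ to be defined on all of $\mathrm{St}$. Indeed, $x^\top Lx>0$ at $x=\mathcal O^{-1}\mathbf 1$. If the assumption fails, then $x^\top Lx=0$ for some $x\ne0$. The matrix $\Phi^\top L\Phi$ is singular for any $S$ that contains $x$ and is orthogonal to $Lx$.

**Theorem 2 (Global value error of joint training).** Under Assumption 2, there is a constant $C$, depending only on $\kappa$, with the following property. Let $\beta>0$, $\bar\beta=\beta|\bar r|^2$ and $p\in(0,1)$. With probability at least $1-p$ over a random initialization,
$$
\operatorname{err}(\Phi_t)\le C\left(\frac{\sqrt n}{p}\,e^{-\bar\beta t/C}+\frac1{\bar\beta}\right)\qquad\text{for all }t\ge0 .
$$
In particular, $\limsup_{t\to\infty}\operatorname{err}(\Phi_t)\le C/\bar\beta$ for almost every initialization.

The proof has two parts. First, the TD term increases the ratio $|w|/|\delta|$, even when $L$ is not symmetric. Second, this effect is weak near $w=0$, where the auxiliary loss could trap the encoder. A cone argument shows that the set of initializations still trapped shrinks exponentially.

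### 5.2 Case 2: Exact recovery on symmetric chains

We return to $\Xi=\mathcal O=I$ and ask when the remaining error vanishes.

**Assumption 3.** The matrix $P$ is symmetric, with eigenvalues $\lambda_1>\dots>\lambda_n>0$ and orthonormal eigenvectors $u_1,\dots,u_n$.

Write $V_i=u_i^\top V$. For $j>k$, define
$$
S_j=\operatorname{span}(u_1,\dots,u_{k-1},u_j),\qquad
\Delta_j=\frac{V_j^2}{\lambda_j(\lambda_k-\lambda_j)}-\sum_{i<k}\frac{V_i^2}{\lambda_i(\lambda_i-\lambda_k)} .
$$

**Theorem 3 (Limits of joint training).** Let Assumption 3 hold and fix $\beta\ge0$. Every trajectory of (1) converges to some $\Phi_\infty$. For almost every initialization, the eigenvalues $\rho_1\ge\dots\ge\rho_k$ of the limiting latent model satisfy
$$
\lambda_{i+1}\le\rho_i\le\lambda_i\qquad(1\le i<k).
$$
The value error behaves as follows.

**(a)** If $V\in\operatorname{span}(u_1,\dots,u_k)$, almost every trajectory converges to this subspace, and $\operatorname{err}(\Phi_\infty)=0$.

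**(b)** If $V\in S_j$ and $\Delta_j\ge0$ for some $j>k$, put
$$
\beta_*=\frac1{(1-\gamma\lambda_k)\Delta_j}\in(0,\infty].
$$
For $\beta>\beta_*$, the subspace $S_j$ is exponentially stable and has zero error. For $\beta<\beta_*$, almost every trajectory has $\operatorname{err}(\Phi_\infty)>0$.

**(c)** In every other case, there are $c_1,c_2>0$, independent of $\beta$, such that almost every trajectory satisfies
$$
\frac{c_1}{1+\beta}\le\operatorname{err}(\Phi_\infty)\le\frac{c_2}{1+\beta}.
$$

Voelcker et al. hypothesize that adding the TD loss changes which subspace is stable. Part (b) confirms this and gives the threshold. Part (c) shows how limited the effect is. Take $k\ge2$ and $r=u_i+u_j$ with $k<i<j$. Then (V5) provides a critical point with zero error, but for every $\beta$ almost no trajectory reaches zero error.

This situation arises in their model of distractions. Case (c) applies whenever a distracting process supplies the top $k$ eigenvectors and the reward involves at least two others.

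> **Insight 2 (What the TD loss can recover).** A large TD weight makes the value error small. Under Assumption 3, a stable representation with exactly zero error differs from the top-$k$ subspace by at most one eigenvector.

## 6 Conclusions

Self-prediction converges globally on an explicit class of non-symmetric chains, and the constant defining this class is optimal. When it is combined with TD learning, the value error falls to order $1/\beta$ whenever the TD head is defined everywhere. In general it falls no further, even if a critical point with zero error exists. Natural next steps are to extend Theorem 1 to complex spectra and the classification in Theorem 3 to non-symmetric chains.

## Appendix A. Related work

The closest work is Voelcker et al. (2024), from which we take the joint loss and the observation model. Their linearization at invariant subspaces follows Le Lan et al. (2023). Proposition 1 carries it out in an arbitrary orthonormal basis and includes the TD term.

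The stand-alone flow and the conservation of $\Phi^\top\Phi$ are due to Tang et al. (2023). Khetarpal et al. (2024) extend the trace objective to action-conditional models with symmetric dynamics. Senge (2026) reports results on which critical point the flow reaches for a symmetric transition matrix. Dai et al. (2026) prove convergence of exact alternating updates for self-adjoint positive semidefinite operators, and Arbel et al. (2026) describe the stable equilibria of a related self-distillation flow. The contribution of Theorem 1 is the non-symmetric case $\chi>1$, with its optimal constant.

Removing the factor $F^\top$ from the stand-alone flow gives Oja's flow, which Tsuzuki and Ohki (2025) analyze for general square matrices. Propositions 2 and 3 show that this factor can change the attractors.

For TD learning alone, Ollivier (2018) and Tang and Munos (2023) establish a gradient structure on reversible chains. Brandfonbrener and Bruna (2019) treat sufficiently reversible chains, among other settings. The potential in our proof of Theorem 3 combines the objectives of Tang et al. (2023) and Tang and Munos (2023).

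Several of our tools are classical. Generalized Rayleigh quotients are standard for subspace flows (Helmke and Moore, 1994). Proving that a product is positive by bounding operator angles goes back to Gustafson (1968). Lemma 2 is a form of the inertia theorem (Ostrowski and Schneider, 1962). Invariant cones are a standard device in hyperbolic dynamics (Katok and Hasselblatt, 1995).

## Appendix B. Supporting lemmata

### B.1 Linear algebra

**Lemma 1 (Kantorovich inequality).** If $W$ is symmetric positive definite with condition number at most $\chi^2$, then
$$
y^\top Wy\ge\frac{2\chi}{1+\chi^2}\,|y|\,|Wy|\qquad\text{for all }y.
$$

*Proof.* Let the spectrum lie in $[m,\chi^2m]$. From $(W-mI)(\chi^2mI-W)\succeq0$ we get
$$
(1+\chi^2)m\,y^\top Wy\ge|Wy|^2+\chi^2m^2|y|^2\ge2\chi m|y||Wy|.\qquad\square
$$

**Lemma 2 (Inertia of a product).** Let $Z$ be real symmetric. Let the real matrix $Y$ satisfy $y^\top Yy\ge a|y|^2$ for all $y$, where $a>0$.

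1. If $Z\succeq gI$ with $g>0$, every eigenvalue of $ZY$ has real part at least $ag$.
2. If $Z$ has a negative eigenvalue, $ZY$ has an eigenvalue with negative real part.

*Proof.* In case 1, $ZY$ is similar to $Z^{1/2}YZ^{1/2}$, whose symmetric part is at least $agI$.

In case 2, let $\sigma$ be the smallest absolute value of a nonzero eigenvalue of $Z$. Along $\dot y=-YZy$, the function $q=y^\top Zy$ satisfies
$$
\dot q=-2(Zy)^\top Y(Zy)\le-2a|Zy|^2\le-2a\sigma|q| .
$$
A solution with $q(0)<0$ therefore grows exponentially. Hence $-YZ$ has an eigenvalue with positive real part. The matrices $YZ$ and $ZY$ have the same eigenvalues. $\square$

### B.2 Differential equations

We use two known results.

**Lemma 3 (Łojasiewicz convergence; Absil et al., 2005; Lageman, 2007).** Let $h$ be real analytic on an analytic Riemannian manifold. Let $z(t)$, $t\ge0$, be a smooth curve in a compact subset. Suppose that $\frac d{dt}h(z)\ge a|\nabla h(z)||\dot z|$ for some $a>0$, and that $\frac d{dt}h(z)=0$ implies $\dot z=0$. Then $z(t)$ converges.

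**Lemma 4 (Avoidance of unstable points; Lee et al., 2017, Theorem 2, applied to the time-one map).** Consider a smooth vector field on a compact manifold. The initial points whose trajectories converge to an equilibrium having a Jacobian eigenvalue with positive real part form a null set. The equilibria need not be isolated.

## Appendix C. Proofs of main results

### Proof for Section 3

**Proof of Proposition 1.** Invariance gives $E=0$. The matrix $\Phi^\top L\Phi=I-\gamma F$ is invertible, because the eigenvalues of $F$ are eigenvalues of $P$. If $r\in S$, then $V\in S$, so $\Phi w=V$ and $\delta=0$. Thus $S$ is stationary.

Complete $\Phi$ to an orthogonal matrix $[\Phi,\Phi_\perp]$ and put $D=\Phi_\perp^\top P\Phi_\perp$. Since $\Phi_\perp^\top P\Phi=0$, the eigenvalues of $D$ are the omitted ones.

Use the chart $X\mapsto\operatorname{span}(\Phi+\Phi_\perp X)$. This subspace has an orthonormal basis $\Psi=\Phi+\Phi_\perp X+O(\|X\|^2)$, and
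$$
\Phi_\perp^\top E(\Psi)=DX-XF+O(\|X\|^2).
$$
If $r\in S$, then also
$$
\Phi_\perp^\top\delta(\Psi)=-(I-\gamma D)Xw+O(\|X\|^2).
$$
Since $X=(\Phi_\perp^\top\Psi)(\Phi^\top\Psi)^{-1}$ and $\dot\Psi=O(\|X\|)$, we have $\dot X=\Phi_\perp^\top\dot\Psi+O(\|X\|^2)$. The linearization is therefore
$$
\dot X=DX(F^\top+\beta\gamma ww^\top)-X(FF^\top+\beta ww^\top).
$$
Triangularize $D$ over $\mathbb C$. The system becomes block triangular in the rows of $X$. The diagonal block belonging to the eigenvalue $\mu$ maps a row $x$ to $-xM_\mu$. $\square$

### Proofs for Section 4

**Proof of Theorem 1.** Put $H=(TT^\top)^{-1}$. Then $H$ is positive definite with condition number at most $\chi^2$, and $HP$ is symmetric. For $\Phi$ of full rank, define
$$
W=\Phi^\top H\Phi,\qquad\tilde F=W^{-1}\Phi^\top HP\Phi,\qquad\tilde E=P\Phi-\Phi\tilde F,\qquad h(\Phi)=\operatorname{tr}\tilde F .
$$
The function $h$ is analytic. Using the symmetry of $H$ and $HP$, its Euclidean gradient is
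$$
\nabla h=2HP\Phi W^{-1}-2H\Phi W^{-1}(\Phi^\top HP\Phi)W^{-1}=2H\tilde EW^{-1}.
$$
Note also that $\Phi^\top H\tilde E=0$.

*Step 1: an angle estimate.* For $\Phi\in\mathrm{St}$, set $Y=W^{1/2}F^\top W^{-1/2}$. We claim that
$$
u^\top Yu\ge\tfrac\eta2|u|^2\qquad\text{for all }u. \tag{2}
$$
The matrix $W^{-1}$ has condition number at most $\chi^2$, and $\|I-cF\|\le\|I-cP\|\le s$. Put $y=W^{1/2}u$. By Lemma 1,
$$
c\,u^\top Yu=y^\top W^{-1}y-(W^{-1}y)^\top(I-cF)y\ \ge\ \eta\,|y||W^{-1}y|\ \ge\ \eta\,y^\top W^{-1}y=\eta|u|^2 .
$$
Since $P\mathbf 1=\mathbf 1$, we have $|1-c|\le s<1$, so $c<2$. This proves (2).

*Step 2: convergence.* We have $E=\tilde E+\Phi(\tilde F-F)$. Hence $\tilde E^\top HE=\tilde E^\top H\tilde E$ and $E=(I-\Pi)\tilde E$. Put $R=W^{-1/2}\tilde E^\top H\tilde EW^{-1/2}\succeq0$. Along the flow, (2) gives
$$
\dot h=2\operatorname{tr}\big(W^{-1}\tilde E^\top HEF^\top\big)=2\operatorname{tr}(RY)\ \ge\ \eta\operatorname{tr}R\ \ge\ \frac{\eta}{\chi^2}\|\tilde E\|_{\mathrm F}^2 . \tag{3}
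$$
Moreover, $\|\nabla h\|_{\mathrm F}\le2\chi^2\|\tilde E\|_{\mathrm F}$ and $\|\dot\Phi\|_{\mathrm F}\le\|P\|\|\tilde E\|_{\mathrm F}$. Lemma 3, applied on the open set of full-rank matrices, shows that $\Phi_t$ converges.

Since $h$ is bounded on $\mathrm{St}$, inequality (3) forces $\tilde E=0$ at the limit. So the limit spans an invariant subspace, which proves part 1.

*Step 3: selection of the limit.* At an invariant subspace, $F=\tilde F$, so $WF$ is symmetric. For an omitted eigenvalue $\mu$, the matrix
$$
Z_\mu=W^{1/2}(F-\mu I)W^{-1/2}
$$
is therefore symmetric. Its eigenvalues are $\lambda-\mu$, where $\lambda$ ranges over the retained eigenvalues. In addition,
$$
W^{1/2}M_\mu W^{-1/2}=Z_\mu Y .
$$
If the subspace is not top-$k$, some $Z_\mu$ has a negative eigenvalue. By (2), Lemma 2 and Proposition 1, the subspace is unstable. Part 1 and Lemma 4, applied to the flow on subspaces, now give part 2.

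If $\lambda_k>\lambda_{k+1}$, the top-$k$ subspace is unique, and there $Z_\mu\succeq(\lambda_k-\lambda_{k+1})I$ for every omitted $\mu$. By Lemma 2, all Jacobian eigenvalues have real part at most $-\eta(\lambda_k-\lambda_{k+1})/2$. The principle of linearized stability gives part 3. $\square$

**Proof of Proposition 2.** Choose numbers
$$
\frac{2\chi}{1+\chi^2}<\sigma<s_1<s_2<\min(s,1),
$$
where $\sigma=p/q$ with integers $p,q$ and $n:=4q>k$.

Let $x,y\in\{\pm n^{-1/2}\}^n$ have each of the sign pairs $(+,+)$ and $(-,-)$ in $q-p$ coordinates, and each of $(+,-)$ and $(-,+)$ in $q+p$ coordinates. Then $x$ and $y$ are unit vectors orthogonal to $\mathbf 1$, and $x^\top y=-\sigma$.

Put $\varepsilon=\min\{(s_2-s_1)/n,\ s_1(s_1-\sigma)/2\}$. Let $R$ be a symmetric matrix that vanishes on $\operatorname{span}(\mathbf 1,x,y)$ and has $n-3$ distinct eigenvalues in $(0,\varepsilon)$ on the orthogonal complement. Define
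$$
\tilde P=I+\frac{s_2}n\mathbf 1\mathbf 1^\top+s_1xy^\top+R,\qquad P=\frac{\tilde P}{1+s_2}.
$$
Each entry of $\tilde P$ is at least $(s_2-s_1)/n-\|R\|>0$, and all row and column sums equal $1+s_2$. So $P$ is doubly stochastic with positive entries.

*The type.* The matrix $\tilde P$ is block diagonal for the orthogonal decomposition into $\operatorname{span}\mathbf 1$, $\operatorname{span}(x,y)$ and their complement. Hence $\|I-\tilde P\|=s_2<s$. Its eigenvalues are $1+s_2$, then $n-3$ distinct numbers in $(1,1+\varepsilon)$, then $1$, and finally $1-s_1\sigma>0$.

The last two eigenvalues belong to a unit vector $z\in\operatorname{span}(x,y)$ with $z\perp y$, and to $x$. Here $|x^\top z|=\sqrt{1-\sigma^2}$, and all other pairs of eigenvectors are orthogonal. The matrix of unit eigenvectors thus has extreme squared singular values $1\pm\sqrt{1-\sigma^2}$. Its condition number $\chi'$ satisfies $2\chi'/(1+\chi'^2)=\sigma$, so $\chi'<\chi$. Therefore $P$ has type $(\chi,s)$.

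*Stability.* Let $S$ be spanned by $\mathbf 1,x,y$ and the top $k-3$ eigenvectors of $R$. We compute $M_\mu$ with $\tilde P$ in place of $P$, which changes it by a positive factor.

Every omitted eigenvalue has the form $\mu=1+e$ with $0<e<\varepsilon$. The matrix $M_\mu$ is block diagonal. Its scalar blocks are $\lambda(\lambda-\mu)$ with $\lambda>\mu$, and are positive. Its block on $\operatorname{span}(x,y)$ is $(s_1xy^\top-eI)(I+s_1yx^\top)$, for which
$$
\det=e(e+s_1\sigma)(1-s_1\sigma)>0,\qquad\operatorname{tr}=s_1(s_1-\sigma)-e(2-s_1\sigma)>0 .
$$
Both eigenvalues of this block have positive real part. By Proposition 1, $S$ is exponentially stable. $\square$

**Proof of Proposition 3.** For $j\notin J$,
$$
\det M_{\lambda_j}=\prod_{i\in J}\lambda_i(\lambda_i-\lambda_j).
$$
If $J$ is not even, one of these determinants is negative. That real matrix then has a negative eigenvalue, which proves part 1.

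Now let $J$ be even, and let $m$ be the smallest index outside $J$. Each maximal run of consecutive elements of $J$ beyond $m$ has even length. These elements therefore split into disjoint pairs $(i,i+1)$ with $i\ge2$.

Take an orthonormal basis $e_1=\mathbf 1/\sqrt n,e_2,\dots,e_n$. Put $a=1/(2n)$, choose $0<\lambda_n<\dots<\lambda_2<a^2/2$, and set
$$
P=e_1e_1^\top+\sum_{i\ge2}\lambda_ie_ie_i^\top+a\sum_{\text{pairs }(i,i+1)}e_ie_{i+1}^\top .
$$
Since $\|P-e_1e_1^\top\|\le\lambda_2+a<1/n$, the entries of $P$ are positive, and $P$ is doubly stochastic. Its eigenvalues are $\lambda_1=1,\lambda_2,\dots,\lambda_n$. The eigenvectors indexed by $J$ span $\operatorname{span}(e_i:i\in J)$.

Let $\mu$ be omitted. Each $i<m$ contributes the block $\lambda_i(\lambda_i-\mu)>0$ to $M_\mu$. Each pair contributes a $2\times2$ block with
$$
\det=\lambda_i\lambda_{i+1}(\lambda_i-\mu)(\lambda_{i+1}-\mu)>0,
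$$
$$
\operatorname{tr}=\lambda_i^2+\lambda_{i+1}^2+a^2-\mu(\lambda_i+\lambda_{i+1})>a^2-2\lambda_2>0 .
$$
Proposition 1 gives part 2. $\square$

### Proofs for Section 5

**Proof of Theorem 2.** All constants in this proof depend only on $\kappa$. Both $w$ and $\delta$ are linear in $\bar r$, so we may normalize $|\bar r|=1$ and replace $\beta$ by $\bar\beta$. Let a prime denote the derivative in $\tau=\bar\beta t$. With $\varepsilon=1/\bar\beta$ and $G=EF^\top$, the flow is
$$
\Phi'=\delta w^\top+\varepsilon G .
$$
Put $A=\Phi^\top L\Phi$ and $b=\Phi^\top\bar r$, so that $w=A^{-1}b$. Assumption 2 gives $\|A\|,\|A^{-1}\|\le\kappa$ and
$$
y^\top A^{-1}y\ge\frac{|y|^2}{\kappa^3},\qquad|w|\ge\frac{|b|}\kappa,\qquad|\delta-\bar r|\le\kappa^2|b|,\qquad|\delta|+\kappa|w|\ge1. \tag{4}
$$
The maps $A^{-1},w,\delta,G$ are sums and products of $\Phi$, $\Phi^\top$, bounded constant factors and uniformly bounded inverses. They are therefore bounded and Lipschitz on $\mathrm{St}$ in operator norm.

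Since $V-\mathcal O\Phi w=\mathcal OL^{-1}\delta$ and $V=\mathcal OL^{-1}\bar r$, we have
$$
\operatorname{err}(\Phi)\le\kappa^3|\delta|\le\kappa^3(1+\kappa^2). \tag{5}
$$
It thus suffices to treat $\varepsilon\le\varepsilon_0(\kappa)$. For larger $\varepsilon$, the theorem follows from (5) by enlarging $C$.

*Step 1: a monotone ratio.* First differentiate along the field $\Phi'=\delta w^\top$ alone, at a point where $w$ and $\delta$ are nonzero. With $v=\Phi w$,
$$
v'=|w|^2\delta+\Phi w',\qquad\delta'=-Lv',\qquad\Phi^\top\delta'=-|\delta|^2w .
$$
The last identity comes from differentiating $\Phi^\top\delta=0$. It follows that
$$
v'^\top Lv'=-v'^\top\delta'=|\delta|^2w^\top w'-|w|^2\delta^\top\delta'=|w|^2|\delta|^2\left(\log\frac{|w|}{|\delta|}\right)' .
$$
The two terms of $v'$ are orthogonal, so $|v'|\ge|w|^2|\delta|$. Also $\kappa|v'|\ge|\delta'|\ge|\delta|^2|w|$. Together with (4), this gives
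$$
\left(\log\frac{|w|}{|\delta|}\right)'\ge\frac{\max(|w|,|\delta|)^2}{\kappa^3}\ge a_1:=\frac1{\kappa^3(1+\kappa)^2}.
$$

Define $\theta\in[0,\pi/2]$ by $\tan\theta=|w|/|\delta|$. By the last inequality in (4), the pair $(|\delta|,|w|)$ lies in a convex set bounded away from the origin. Hence $\theta$ is Lipschitz on $\mathrm{St}$, and its derivative along the tangent field $G$ is bounded. Along the full flow,
$$
\theta'\ge a_1\sin\theta\cos\theta-C_1\varepsilon\qquad\text{whenever }0<\theta<\pi/2. \tag{6}
$$

*Step 2: expansion near $b=0$.* Let $U=\{\Phi:|b|\le b_0\}$, where $b_0\le1/(2\kappa^2)$ is chosen below. We have
$$
b'=Rb+\varepsilon G^\top\bar r,\qquad R=(\bar r^\top\delta)A^{-1}.
$$
On $U$, (4) gives $\bar r^\top\delta\ge1/2$. So $y^\top Ry\ge4a|y|^2$ there, with $a=1/(8\kappa^3)$.

Consider two trajectories $\Phi,\tilde\Phi$ while both lie in $U$. Put $u=|b-\tilde b|$ and $z=\|\Phi-\tilde\Phi\|$. Then
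$$
(b-\tilde b)'=R(b-\tilde b)+(R-\tilde R)\tilde b+\varepsilon(G-\tilde G)^\top\bar r,
$$
$$
(\Phi-\tilde\Phi)'=\delta(b-\tilde b)^\top A^{-\top}+\big(\delta\tilde b^\top A^{-\top}-\tilde\delta\tilde b^\top\tilde A^{-\top}\big)+\varepsilon(G-\tilde G).
$$
By the Lipschitz bounds, at almost every time with $u>0$,
$$
u'\ge4au-C_2(b_0+\varepsilon)z,\qquad z'\le C_2u+C_2(b_0+\varepsilon)z .
$$
Put $m=\max(3,C_2/a)$, and choose $b_0$ and $\varepsilon_0$ so that $C_2(b_0+\varepsilon_0)m\le a$. As long as $z\le mu$, we obtain $u'\ge3au$ and $z'\le2amu$. Then $mu-z$ is increasing, so the inequality $z<mu$ persists.

Now suppose that $0<z(0)\le2u(0)$ and that both trajectories stay in $U$ during $[0,\tau]$. Since $u(\tau)\le2b_0\le1$, we conclude that
$$
u(0)\le e^{-3a\tau}. \tag{7}
$$

*Step 3: the probability of remaining in $U$.* Almost surely $|b|<1$ at initialization, and then
$$
\Phi=\bar rb^\top+Q(I-bb^\top)^{1/2}
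$$
for a unique $Q$ with $Q^\top Q=I$ and $Q^\top\bar r=0$. Orthogonal maps that fix $\bar r$ preserve the law of $\Phi$, leave $b$ unchanged, and act transitively on such $Q$. Hence $Q$ and $b$ are independent.

Fix $Q$ and let $|b|,|\tilde b|\le1/2$. The matrix square root is $1$-Lipschitz on matrices $\succeq\frac34I$, and $\|bb^\top-\tilde b\tilde b^\top\|\le|b-\tilde b|$. Thus $\|\Phi-\tilde\Phi\|\le2|b-\tilde b|$. By (7), the initial values $b$ whose trajectories stay in $U$ during $[0,\tau]$ form a set of diameter at most $e^{-3a\tau}$.

The first entry of $b$ is distributed as one coordinate of a uniform unit vector in $\mathbb R^n$. Its density is
$$
\frac{\Gamma(n/2)}{\sqrt\pi\,\Gamma((n-1)/2)}(1-x^2)^{(n-3)/2},
$$
which is at most $\sqrt n$ for $|x|\le1/2$. The probability of staying in $U$ during $[0,\tau]$ is therefore at most $\sqrt n\,e^{-3a\tau}$. With probability at least $1-p$, the trajectory is outside $U$ at some time
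$$
\tau_0\le\tau_1:=\frac1{3a}\log\frac{\sqrt n}p .
$$

*Step 4: contraction.* By (4), $\theta(\tau_0)\ge\theta_0$, where $\tan\theta_0=b_0/(\kappa(1+\kappa^2))$. Decrease $\varepsilon_0$ so that the right side of (6) is positive at $\theta_0$. Then $\theta\ge\theta_0$ at all later times.

Put $\psi=\pi/2-\theta$ and $a_2=\min\{3a,\ 2a_1\sin\theta_0/\pi\}$. Since $\cos\theta\ge2\psi/\pi$, inequality (6) gives
$$
\psi'\le-a_2\psi+C_1\varepsilon\qquad\text{whenever }\tau\ge\tau_0\text{ and }\psi>0.
$$
Integrate this on the intervals where $\psi>0$, and use $\psi\le\pi/2$ for $\tau\le\tau_1$. For all $\tau\ge0$,
$$
\psi(\tau)\le\frac\pi2e^{-a_2(\tau-\tau_1)}+\frac{C_1\varepsilon}{a_2}\le\frac\pi2\,\frac{\sqrt n}p\,e^{-a_2\tau}+\frac{C_1\varepsilon}{a_2}.
$$
Finally, $|\delta|=(|\delta|^2+|w|^2)^{1/2}\sin\psi\le C_3\psi$. Together with (5), this proves the bound. Letting $t\to\infty$ and then $p\to0$ gives the almost sure statement. $\square$

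**Proof of Theorem 3.** Here $F$ and $L$ are symmetric positive definite. Put
$$
K=F+\beta\gamma ww^\top\succ0,\qquad N=F^2+\beta ww^\top .
$$
Then $M_\mu=N-\mu K$, and (1) reads
$$
\dot\Phi=P\Phi K-\Phi N+\beta rw^\top. \tag{8}
$$

*Step 1: convergence.* Define the analytic function
$$
f(\Phi)=\frac14\|\Phi^\top P\Phi\|_{\mathrm F}^2+\frac\beta2\max_{y\in\mathbb R^k}\big(2r^\top\Phi y-y^\top\Phi^\top L\Phi y\big).
$$
The maximum is attained at $y=w$, so the Euclidean gradient is $P\Phi F+\beta\delta w^\top$. Projecting it onto the tangent space of $\mathrm{St}$ subtracts $\Phi F^2$. Hence (1) is the gradient ascent flow of $f$ on $\mathrm{St}$.

By Lemma 3, every trajectory converges to a critical point. By Lemma 4, for almost every initialization the Hessian at the limit is negative semidefinite. Call such a critical point a *second-order point*. It suffices to prove the almost-everywhere claims for these points.

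*Step 2: a necessary condition.* Let $\Phi$ be a second-order point, and put
$$
\bar\mu=\max\{x^\top Px:x\perp S,\ |x|=1\}.
$$
We claim that
$$
N-\bar\mu K\succeq0. \tag{9}
$$
Freeze $F,w,K,N$ at their values at $\Phi$, and define
$$
g(\Psi)=\tfrac12\operatorname{tr}(K\Psi^\top P\Psi)+\beta r^\top\Psi w\qquad(\Psi\in\mathrm{St}).
$$
Use the inequality $\frac14\|F'\|_{\mathrm F}^2\ge\frac12\operatorname{tr}(FF')-\frac14\|F\|_{\mathrm F}^2$ with $F'=\Psi^\top P\Psi$, and take $y=w$ in the maximum defining $f(\Psi)$. This shows that $f-g$ attains its minimum over $\mathrm{St}$ at $\Phi$. Along any smooth curve through $\Phi$, we therefore have $g''\le f''\le0$ at $\Phi$.

For unit vectors $x\perp S$ and $y\in\mathbb R^k$, take the curve
$$
\Psi(t)=\Phi+\big(x\sin t+(\cos t-1)\Phi y\big)y^\top\in\mathrm{St}.
$$
Using $\Phi^\top r=(I-\gamma F)w$, we find
$$
g''(0)=(x^\top Px)\,y^\top Ky-y^\top FKy-\beta(r^\top\Phi y)(w^\top y)=y^\top\big((x^\top Px)K-N\big)y .
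$$
This proves (9). In particular,
$$
y^\top F(F-\bar\mu I)y\ge0\qquad\text{for all }y\perp w. \tag{10}
$$
Stationarity also gives
$$
E=-\beta\,\delta w^\top F^{-1}. \tag{11}
$$

*Step 3: interlacing.* By (10), at most one eigenvalue of $F$ is smaller than $\bar\mu$. So $\rho_1,\dots,\rho_{k-1}$ are the $k-1$ largest eigenvalues of
$$
P_0=\Pi P\Pi+(I-\Pi)P(I-\Pi).
$$
By (11), $E$ has rank at most one. Hence $P-P_0=E\Phi^\top+\Phi E^\top$ has at most one positive eigenvalue. Weyl's inequality gives $\lambda_{i+1}\le\rho_i$ for $i<k$, and Cauchy interlacing gives $\rho_i\le\lambda_i$.

*Step 4: part (a).* Suppose that $y=\Phi^\top u_i\ne0$ for some $i>k$. Since $u_i^\top r=0$, stationarity in (8) gives $(N-\lambda_iK)y=0$. By (9) and $K\succ0$, it follows that $\bar\mu\le\lambda_i$.

By counting dimensions, there is a unit vector $x\in S^\perp\cap\operatorname{span}(u_1,\dots,u_{k+1})$. It satisfies
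$$
\lambda_{k+1}\le x^\top Px\le\bar\mu\le\lambda_i\le\lambda_{k+1}.
$$
Thus $i=k+1$ and $x=\pm u_{k+1}$. But $x\perp S$, which contradicts $y\ne0$. So $S=\operatorname{span}(u_1,\dots,u_k)$. It contains $V$, and the error is zero.

*Step 5: the possible exact limits.* Call an invariant subspace *admissible* if it contains $V$ and satisfies (10). By (11), a second-order point with zero error spans an admissible subspace.

At an admissible subspace, $\bar\mu$ is the largest omitted eigenvalue, and at most one retained eigenvalue lies below it. The subspace is therefore either the top-$k$ subspace or some $S_j$.

At $S_j$ we have $\bar\mu=\lambda_k$. The matrix $Z=F(F-\lambda_kI)$ is invertible with exactly one negative eigenvalue. Since $w=\Phi^\top V$,
$$
w^\top Z^{-1}w=-\Delta_j .
$$
Suppose $\Delta_j<0$, and put $y_0=Z^{-1}w$. Then $y_0^\top Zy_0=w^\top y_0>0$, and $y_0^\top Zy=0$ for all $y\perp w$. Since $\mathbb R^k=\operatorname{span}(y_0)\oplus w^\perp$, condition (10) would give $Z\succeq0$, a contradiction. Hence $\Delta_j\ge0$. Admissible subspaces thus exist only in cases (a) and (b).

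*Step 6: part (b).* Since $V\ne0$ and $\Delta_j\ge0$, we have $V_j\neq0$. So $S_j$ is the only candidate for an admissible subspace. There,
$$
M_{\lambda_k}=Z+\beta(1-\gamma\lambda_k)ww^\top
$$
has at least $k-1$ positive eigenvalues, and
$$
\det M_{\lambda_k}=\big(1-\beta(1-\gamma\lambda_k)\Delta_j\big)\det Z,\qquad\det Z<0 .
$$
If $\beta<\beta_*$, this determinant is negative and (9) fails. Hence no second-order point has zero error.

If $\beta>\beta_*$, then $M_{\lambda_k}\succ0$. For every other omitted $\mu$, we get $M_\mu=M_{\lambda_k}+(\lambda_k-\mu)K\succ0$. By Proposition 1, $S_j$ is exponentially stable.

*Step 7: part (c).* The upper bound follows from Theorem 2 and (5).

For the lower bound, note that $|\delta|\le\|L\|\,|V|\operatorname{err}(\Phi)$. If the bound failed, there would be weights $\beta_m\ge0$ and corresponding second-order points $\Phi_m$ with $(1+\beta_m)|\delta_m|\to0$. By compactness, we may assume that $\Phi_m\to\Phi$.

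The quantities $w$ and $F^{-1}$ are bounded on $\mathrm{St}$ and do not depend on $\beta$. So (11) gives $E=0$ at $\Phi$, and also $\delta=0$ there. Thus $\operatorname{span}\Phi$ is invariant and $\Phi w=V$. In particular $w\ne0$.

The maps $F$, $\bar\mu$ and $w$ are continuous. Because $w\neq0$, every $y\perp w$ is a limit of vectors $y_m\perp w_m$, so (10) passes to the limit. Hence $\operatorname{span}\Phi$ is admissible, which Step 5 excludes in case (c). $\square$

## Appendix D. Limitations

**Limitations of the model.** All results concern expected continuous-time updates of a linear encoder, with a fixed policy, fast heads and orthonormal initialization.

**Limitations of the results.** The threshold in Theorem 1 is optimal over all matrices of a given type for $k\ge3$. An individual matrix above it may still give global convergence, and we do not decide the case of equality.

Theorem 2 controls the value error but does not assert that the encoder converges. Its proof uses only that the auxiliary vector field is tangent to $\mathrm{St}$, bounded and Lipschitz. It therefore does not rank self-prediction against other auxiliary losses.

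In Theorem 3(b), we prove attraction of an open set for $\beta>\beta_*$, rather than of almost every initialization. The case $\beta=\beta_*$ remains open.
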